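\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\dia}[1]{\widehat{#1}}
\newcommand{\Atom}{\mathit{Atom}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Fit}{\mathit{Fit}}
\newcommand{\Not}{\mathit{not}\,}
\newcommand{\Int}{\mathcal{I}}

\title{Translating the Full Logic of GK into Disjunctive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji and Strass embedded the pure fragment of Lin and Shoham's logic of GK, in which modal operators are not nested, into disjunctive logic programming. We give a translation for all finite GK theories. Its answer sets are in bijection with the GK models, where models with the same knowledge are identified. The translation is polynomial whenever two syntactic parameters are bounded. Both parameters vanish on pure theories, and neither limits the modal depth. We then classify all extensions of the pure fragment that are defined by a subsequence-closed set of modal prefixes. For each of them, model existence is $\Sigma^P_2$-complete, $\Sigma^P_4$-complete or PSPACE-complete. Our translation is polynomial on all classes of the first kind, sixteen of which are maximal. No other prefix class has a polynomial translation unless the polynomial hierarchy collapses. In particular, modal depth two is already $\Sigma^P_4$-complete.
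\end{abstract}

\section{Introduction}

The logic of GK \citep{gk} separates what an agent knows, written with $\K$, from what it assumes, written with $\A$. Its intended models are those in which knowledge is minimal for the given assumptions and coincides with them. The formula $\neg\A\neg p\supset\K p$, for example, expresses that $p$ holds by default. Default and autoepistemic logic \citep{gk}, general logic programs \citep{lz} and the logic of universal causation \citep{jl12} can all be expressed in GK.

\citet{js,js2} gave a polynomial translation from GK into disjunctive logic programs. Their theorem assumes that the theory is \emph{pure}: every formula is a Boolean combination of expressions $\K\phi$ and $\A\phi$ with propositional $\phi$. The knowledge in a GK model is then generated by some of these $\phi$, and a program can guess which. This fails once operators are nested. Two modal formulas may jointly force knowledge of a fact although neither forces any propositional knowledge alone.

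In this paper we remove the purity assumption. We associate two numbers with a theory in negation normal form. The first, $r$, counts the second-level boxes that compete with a diamond underneath outermost boxes. The second, $b$, is the largest number of boxes that lie above a diamond of the same modality. A finite theory of size $n$ with $m$ outermost modal subformulas is translated into a program of size
\[
2^r\cdot m^{2^r}\cdot n^{O(b+1)}
\]
(Theorem~\ref{thm:main}). Pure theories have $r=b=0$, and for them the size is $O(mn)$. The conclusion is stronger than that of Ji and Strass even in this case: every GK model, up to equality of knowledge, has exactly one answer set, and inconsistent knowledge is covered.

We also show that bounds on both parameters are needed, unless the polynomial hierarchy collapses. The existence of a GK model has the following complexity.
\begin{center}
\begin{tabular}{lll}
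\hline
$r$ & $b$ & complexity\\
\hline
bounded & bounded & $\Sigma^P_2$-complete\\
$O(\log n)$ & bounded & $\Sigma^P_3$-complete\\
arbitrary & bounded & $\Sigma^P_4$-complete\\
arbitrary & arbitrary & PSPACE-complete\\
\hline
\end{tabular}
\end{center}
Under the same assumption, we determine exactly which subsequence-closed sets of modal prefixes extending the pure fragment admit a polynomial translation. Our translation is polynomial on all of them (Theorem~\ref{thm:class}).

Section~2 fixes notation. Section~3 develops the translation. Section~4 contains the classification, the lower bounds and a comparison with related work, and Section~5 lists open questions. Proofs are in the appendix.

\section{Preliminaries}

Each theory comes with a finite signature $\Atom$, and $\Int$ is the set of its propositional interpretations. For a propositional formula or a set of such formulas $\Delta$, we write $\Mod(\Delta)\subseteq\Int$ for its models and $\Th(\Delta)$ for its consequences. An assignment to some atoms is also read as a conjunction of literals.

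\subsection{Logic Programming}

A \emph{disjunctive logic program} is a finite set of propositional rules
\[
p_1;\dots;p_i\gets p_{i+1},\dots,p_j,\Not p_{j+1},\dots,\Not p_l .
\]
An empty head is written $\bot$. The \emph{reduct} with respect to a set $S$ of atoms deletes the rules containing some $\Not p$ with $p\in S$, and then deletes the remaining expressions $\Not p$. The set $S$ is an \emph{answer set} if it is a minimal model of its reduct. Recognizing an answer set is in coNP, and deciding whether one exists is $\Sigma^P_2$-complete \citep{eg}. The size of a program is its number of symbols.

\subsection{The Logic of GK}

GK formulas are built from atoms with Boolean connectives and the operators $\K$ and $\A$. The letters $O,O'$ range over $\{\K,\A\}$. A \emph{Kripke interpretation} $M=\langle W,\pi,R_\K,R_\A,s\rangle$ consists of a set $W$ of worlds, a map $\pi\colon W\to\Int$, two binary relations on $W$ and an actual world $s$. As in \citep{js}, the relations are arbitrary. The formula $O\varphi$ is true at a world if $\varphi$ is true at all its $R_O$-successors. We call $M$ a \emph{model} of the formulas true at $s$, and $\pi(s)$ its \emph{actual interpretation}.

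Let $O(M)$ be the set of propositional $\phi$ with $M\models O\phi$. A model $M$ of a theory $T$ is a \emph{GK model} of $T$ if $\K(M)=\A(M)$ and no model $M'$ of $T$ has $\A(M')=\A(M)$ and $\K(M')\subsetneq\K(M)$.

It is convenient to work with the sets
\[
X_O(M)=\{\pi(w)\mid (s,w)\in R_O\}=\Mod(O(M)).
\]
We say that $T$ \emph{realizes} $(X,Y)$ if some model $M$ of $T$ has $X_\K(M)=X$ and $X_\A(M)=Y$. A set $X\subseteq\Int$ is a \emph{GK set} of $T$ if $T$ realizes $(X,X)$ but no pair $(X',X)$ with $X'\supsetneq X$. A model $M$ of $T$ is a GK model exactly if $X_\K(M)=X_\A(M)$ is a GK set. So GK sets represent GK models up to equality of knowledge. The empty set represents inconsistent knowledge.

\paragraph{Normal form}
Theories are finite and are identified with their conjunction. We write $\dia O\varphi$ for $\neg O\neg\varphi$, and call $O\varphi$ a \emph{box} and $\dia O\varphi$ a \emph{diamond}, both of \emph{modality} $O$. All formulas are put into negation normal form, at linear cost. They are thus built from literals, $\top$ and $\bot$ by $\land$, $\lor$, boxes and diamonds.

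Let $\Out(\varphi)$ be the set of boxes and diamonds that occur in $\varphi$ outside the scope of any modal operator. Then $\varphi$ is a monotone combination of literals and members of $\Out(\varphi)$. We refer to this fact as \emph{monotonicity}.

\section{Main Result: From Full GK to Disjunctive ASP}

Fix a theory $T$. Let $n\ge2$ bound its length plus $|\Atom|$, and let $m=\max(1,|\Out(T)|)$. Put
\[
\Arg_O=\{\varphi\mid O\varphi\in\Out(T)\},\qquad
\In_O=\bigcup_{\varphi\in\Arg_O}\Out(\varphi).
\]
A box in $\In_O$ is \emph{contested} if $\In_O$ also contains a diamond of the same modality as that box. Let $C_O$ be the set of contested boxes in $\In_O$. Our two parameters are the following.
\begin{itemize}
\item $r=\max(|C_\K|,|C_\A|)$.
\item $b$ is the least number such that, for both $O$, every occurrence of $\dia O$ in $T$ lies in the scope of at most $b$ boxes of modality $O$.
\end{itemize}
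For any formula $\chi$, let $V(\chi)\subseteq\Int$ be the set of actual interpretations of models of $\chi$. For propositional formulas $V$ is just $\Mod$. In general $V$ does not turn conjunctions into intersections, and this is the main difficulty.

\begin{example}
Let $T=\{\K\varphi_1,\K\varphi_2\}$ with $\varphi_1=\dia\A\top\land(p\lor\A\neg q)$ and $\varphi_2=\A q$. Then $V(\varphi_1)=V(\varphi_2)=\Int$, while $V(\varphi_1\land\varphi_2)=\Mod(p)$. The only GK set of $T$ is $\Mod(p)$. Here $C_\K=\{\A q,\A\neg q\}$, so $r=2$ and $b=0$.
\end{example}

We first describe the models of $T$ by means of $V$. A \emph{type} is a set $t\subseteq\Out(T)$. It is \emph{admissible} if $T$ becomes a satisfiable propositional formula when its outermost modal subformulas are replaced by $\top$ if they are in $t$ and by $\bot$ otherwise. Put
\[
\beta_O(t)=\bigwedge\{\varphi\mid O\varphi\in t\},\qquad V_O(t)=V(\beta_O(t)).
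\]
A set $X\subseteq\Int$ \emph{$O$-fits} $t$ if $X\subseteq V_O(t)$ and $X$ intersects $V(\beta_O(t)\land\psi)$ for every $\dia O\psi\in t$.

\begin{proposition}\label{prop:real}
$T$ realizes $(X,Y)$ if and only if there is an admissible type $t$ such that $X$ $\K$-fits $t$ and $Y$ $\A$-fits $t$.
\end{proposition}

To add minimality, say that $t$ \emph{defeats} $X$ if $X$ $\A$-fits $t$, $X\subsetneq V_\K(t)$, and $\beta_\K(t)\land\psi$ is satisfiable for every $\dia\K\psi\in t$.

\begin{proposition}\label{prop:gk}
$X$ is a GK set of $T$ if and only if
\begin{itemize}
\item[(a)] there is an admissible type that $X$ both $\K$-fits and $\A$-fits, and
\item[(b)] no admissible type defeats $X$.
\end{itemize}
In that case $X=V_\K(t)$ for every type $t$ as in (a).
\end{proposition}

Condition (b) quantifies over all types and, for each of them, compares sets that are themselves defined by quantifiers. This is too much for the minimality test of a disjunctive program. We therefore write every $V_O(t)$ as an intersection of sets from one family that does not depend on $t$. The comparisons with $X$ can then be made in advance, once for each member of the family.

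A \emph{table} $\sigma$ assigns $\top$ or $\bot$ to each triple $(O,B,\delta)$, where $B\subseteq C_O$ and $\delta$ is a diamond in $\In_O$. The \emph{correct} table $\sigma_T$ assigns $\top$ exactly if $\delta\land\bigwedge B$ is satisfiable. For $\varphi\in\Arg_O$ and $B\subseteq C_O$, we obtain a propositional formula $\varphi^{B,\sigma}$ (with $O$ understood) by replacing each outermost modal subformula of $\varphi$:
\begin{itemize}
\item a box in $C_O\setminus B$ becomes $\bot$, and every other box becomes $\top$;
\item a diamond $\delta$ becomes $\sigma(O,B,\delta)$.
\end{itemize}
Let $J$ be the set of pairs $(O,f)$, where $f$ maps the subsets of $C_O$ to $\Arg_O$. Then $|J|\le m^{2^r}$. Define
\[
c^\sigma_{(O,f)}=\bigvee_{B\subseteq C_O}f(B)^{B,\sigma},\qquad
J_O(t)=\{(O,f)\in J\mid Of(B)\in t\text{ for all }B\subseteq C_O\}.
\]

\begin{proposition}\label{prop:dec}
Let $\sigma=\sigma_T$. For every type $t$ and both $O$,
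\[
V_O(t)=\Mod\Big(\bigvee_{B\subseteq C_O}\ \bigwedge_{O\varphi\in t}\varphi^{B,\sigma}\Big)
=\Mod\big(\{c^\sigma_j\mid j\in J_O(t)\}\big).
\]
\end{proposition}

\begin{example}[Continued]
Let $B$ run through $\emptyset$, $\{\A q\}$, $\{\A\neg q\}$ and $C_\K$. The diamond $\dia\A\top$ is compatible with the first three sets only. Up to equivalence, $\varphi_1$ turns into $p,p,\top,\bot$, and $\varphi_2$ into $\bot,\top,\bot,\top$. The function $f$ with values $\varphi_2,\varphi_1,\varphi_2,\varphi_1$ gives a formula $c^\sigma_{(\K,f)}$ equivalent to $p$. This is the knowledge that the two boxes produce jointly.
\end{example}

Our program guesses a \emph{code} $z=(\sigma,k)$, consisting of a table and a set $k\subseteq J$. The code denotes
\[
\Delta_z=\{c^\sigma_j\mid j\in k\},\qquad X_z=\Mod(\Delta_z).
\]
Let $\Fit_O(t)$ state that $J_O(t)\subseteq k$ and that $X_z$ intersects $V(\beta_O(t)\land\psi)$ for every $\dia O\psi\in t$. Consider four conditions on $z$.
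\begin{itemize}
\item[(E1)] $\delta\land\bigwedge B$ is satisfiable for every triple with $\sigma(O,B,\delta)=\top$.
\item[(E2)] There is an admissible $t$ with $\Fit_\K(t)$ and $\Fit_\A(t)$ such that, for every $j\in J\setminus k$, some member of $V_\K(t)$ falsifies $c^\sigma_j$.
\item[(D1)] $\delta\land\bigwedge B$ is satisfiable for some triple with $\sigma(O,B,\delta)=\bot$.
\item[(D2)] There is an admissible $t$ with $\Fit_\A(t)$, $J_\K(t)\subseteq k$ and $V_\K(t)\not\subseteq X_z$ such that $\beta_\K(t)\land\psi$ is satisfiable for every $\dia\K\psi\in t$.
\end{itemize}
A code is \emph{accepted} if it satisfies (E1) and (E2), but neither (D1) nor (D2).

\begin{proposition}\label{prop:code}
The map $z\mapsto X_z$ is a bijection from the accepted codes to the GK sets of $T$.
\end{proposition}

Each of the four conditions asserts that certain Kripke interpretations exist. The parameter $b$ bounds their size, whatever the modal depth.

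\begin{lemma}\label{lem:small}
Let $\chi$ have at most $n$ occurrences of diamonds, each in the scope of at most $b$ boxes of its own modality. Every $I\in V(\chi)$ is the actual interpretation of a model of $\chi$ with at most $(1+n^{b+1})^2$ worlds.
\end{lemma}

Using this lemma, we build Boolean circuits $E(z,w)$ and $D(z,y)$ such that $\exists w\,E(z,w)$ expresses ``(E1) and (E2)'' and $\exists y\,D(z,y)$ expresses ``(D1) or (D2)''. The details are in the proof of Theorem~\ref{thm:main}. To obtain one answer set per code, we ask for the lexicographically least witness $w$:
\[
Q(z,w;y,w')=E(z,w)\land\neg D(z,y)\land\neg\big(E(z,w')\land w'<_{\mathrm{lex}}w\big).
\]
We call the inputs $z,w$ \emph{existential} and the inputs $y,w'$ \emph{universal}. Figure~\ref{fig} turns $Q$, written with gates $\land$, $\neg$ and $\top$, into a program $P_T$ by the saturation method of \citet{eg}. An answer set $S$ of $P_T$ assigns values to $z$, and we write $\Delta_S$ for the resulting $\Delta_z$.

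\begin{figure}[ht]
\[
\begin{array}{lll}
(1)& x;\bar x\gets &\text{for each input }x\\[2pt]
(2)& g\gets h,h'\qquad \bar g\gets\bar h\qquad \bar g\gets\bar h' &\text{for each gate }g=h\land h'\\[2pt]
(3)& g\gets\bar h\qquad \bar g\gets h &\text{for each gate }g=\neg h\\[2pt]
(4)& g\gets &\text{for each gate }g=\top\\[2pt]
(5)& u\gets o &\text{for the output gate }o\\[2pt]
(6)& g\gets u\qquad \bar g\gets u &\text{for each gate or universal input }g\\[2pt]
(7)& \bot\gets\Not u
\end{array}
\]
\caption{The program $P_T$. It has two atoms $g,\bar g$ for each input or gate $g$ of $Q$, and one further atom $u$.}
\label{fig}
\end{figure}

\begin{theorem}\label{thm:main}
Let $T$ be any finite GK theory.
\begin{enumerate}
\item The map $S\mapsto\Mod(\Delta_S)$ is a bijection from the answer sets of $P_T$ to the GK sets of $T$. In particular, a model $M$ of $T$ is a GK model if and only if $\K(M)=\A(M)=\Th(\Delta_S)$ for an answer set $S$, and this $S$ is unique.
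\item $P_T$ has size $2^r m^{2^r}n^{O(b+1)}$, and it can be constructed in time within a polylogarithmic factor of this bound. The translation is thus polynomial when $r$ and $b$ are bounded.
\item If $T$ has modal depth at most one, then $P_T$ has size $O(mn)$.
\end{enumerate}
\end{theorem}

For pure $T$, whether $M$ is a model depends only on $\K(M)$ and $\A(M)$. The equivalence in item~1 then holds for every Kripke interpretation $M$, as in Theorem~1 of \citet{js}.

\section{Limits of Polynomial Translations}

In this section a \emph{translation} only has to map $T$ to a disjunctive program that has an answer set exactly if $T$ has a GK model.

\paragraph{Prefix classes}
The \emph{prefix} of an occurrence of a modal operator is the word over $\{\K,\A,\dia\K,\dia\A\}$ that lists the operators from the root of the formula down to and including that occurrence. A \emph{prefix class} is a set $L$ of words that contains the four one-letter words and is closed under deleting letters. Let $\mathrm{GK}(L)$ consist of the finite theories whose prefixes all lie in $L$. It always includes the pure theories. We call $L$
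\begin{itemize}
\item \emph{clashing} if it contains both $OO'$ and $O\dia{O'}$ for some $O,O'\in\{\K,\A\}$;
\item \emph{deep} if, for some $O\in\{\K,\A\}$, it contains $O^i\dia O$ for all $i$.
\end{itemize}
A deep class contains $OO$ and $O\dia O$, so it is clashing.

\begin{theorem}\label{thm:class}
Let $L$ be a prefix class. Deciding whether a theory in $\mathrm{GK}(L)$ has a GK model is
\begin{enumerate}
\item $\Sigma^P_2$-complete if $L$ is not clashing, and in this case $P_T$ is computable in polynomial time;
\item $\Sigma^P_4$-complete if $L$ is clashing but not deep;
\item PSPACE-complete if $L$ is deep.
\end{enumerate}
Hence, unless $\Sigma^P_4=\Sigma^P_2$, the class $\mathrm{GK}(L)$ has a polynomial-time translation if and only if $L$ is not clashing. The problem is also $\Sigma^P_4$-complete for the theories obeying any fixed bound on $b$, and for those of modal depth at most $d$, for any fixed $d\ge2$.
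\end{theorem}

A maximal non-clashing class is obtained by forbidding, for each of the four pairs $(O,O')$, one of the two subsequences $OO'$ and $O\dia{O'}$. There are thus exactly sixteen, and all allow unbounded modal depth. One of them comprises the theories with no diamond in the scope of a box. Another comprises those with no box in the scope of another box.

If the GK models themselves are to be represented, the obstacle persists when the translation is given unlimited time.

\begin{proposition}\label{prop:size}
Let $L$ be a clashing prefix class. Suppose that every $T\in\mathrm{GK}(L)$ has a disjunctive program $P$ and a circuit $N$, both of polynomial size, such that the GK sets of $T$ are exactly the sets $\{I\mid N(S,I)=1\}$ for answer sets $S$ of $P$. Then the polynomial hierarchy collapses.
\end{proposition}

\paragraph{The dependence on $r$}
The bound of Theorem~\ref{thm:main} is doubly exponential in $r$, because Proposition~\ref{prop:dec} multiplies out a disjunction of $2^r$ conjunctions. The next result shows what avoiding this cost would entail.

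\begin{theorem}\label{thm:r}
\leavevmode
\begin{enumerate}
\item Fix $c\ge1$ and a bound on $b$. For theories with $r\le c\log_2n$, the existence of a GK model is $\Sigma^P_3$-complete. Hardness holds at modal depth two with $b=0$.
\item Fix $r\ge1$. Suppose that the theories of modal depth two with this $r$ and with $b=0$ have a translation running in time $O(n^c)$. Then the truth of a quantified Boolean formula $\Psi=\exists x\forall y\exists z\,F$ with $|y|=\ell$ reduces to answer set existence in time $O(2^{c\ell/2^r}|\Psi|^c)$.
\end{enumerate}
\end{theorem}

By item~1, no translation runs in time $2^{O(r)}n^{O(1)}$, even for $b=0$, unless $\Sigma^P_3=\Sigma^P_2$. For item~2, note that expanding $\forall y$ gives a reduction in time $2^\ell|\Psi|^{O(1)}$. Assume that there is none in time $2^{(1-\varepsilon)\ell}|\Psi|^{O(1)}$ for any $\varepsilon>0$. For fixed $r\ge1$ and $b=0$, the best exponent of a translation then lies between $2^r$ and $2^r+O(1)$. This assumption is modelled on the strong exponential time hypothesis. It is not a standard one, and we use it nowhere else.

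\paragraph{Related work}
The closest result is Theorem~1 of \citet{js}, which builds on \citet{jl13} and on the encoding of circumscription by \citet{jo}. From it we take the plan of guessing the known formulas, witnessing each unknown one by an interpretation, and testing minimality by saturation. Their program requires consistent knowledge, so it has no answer set for $\{\K\bot\}$, which has a GK model with empty accessibility relations. It also leaves the witnesses free, so $\{\K(p\lor q)\}$ receives several answer sets for its one GK set. The pure case of the complexity classification is their Proposition~4.

Saturation was developed into a general method for combining guess and check programs by \citet{ep}. Selecting a least witness is a standard device. Satisfiability in the monotonic logic underlying GK is PSPACE-complete \citep{ladner,hm}, and it is NP-complete at bounded depth \citep{halpern}. Lemma~\ref{lem:small} uses the usual selection of a tree model with a finer count, and our PSPACE lower bound adapts Ladner's reduction. Other syntactic restrictions of modal satisfiability are studied by \citet{hem} and \citet{alm}. Classification by prefix classes is borrowed from first-order logic \citep{bgg}.

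Hardness above the second level of the polynomial hierarchy is known for other logics of minimal knowledge, including ground nonmonotonic modal logics \citep{dnr}. Skeptical entailment in the logic of minimal belief and negation as failure is $\Pi^P_3$-complete \citep{rosati99}, and \citet{rosati03} treats multi-agent versions of that logic. These logics have different semantics from GK. We know of no earlier translation or complexity classification for GK with nested operators.

\section{Discussion}

Every finite GK theory can be represented one-to-one by a disjunctive program, and the cost is governed by the way boxes and diamonds interact. Among prefix classes, the translation is polynomial wherever any translation can be, provided the polynomial hierarchy does not collapse.

Several questions remain. We have not implemented the translation, and the least-witness test can be omitted in practice when answer sets need not be counted. For pure theories our size bound is still quadratic, and we do not know whether a subquadratic one is possible. Finally, our proofs attach successors freely to worlds. Versions of GK with transitive or Euclidean accessibility relations would need a separate analysis.

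\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
$\Rightarrow$: Let $M$ be a model of $T$, and let $t$ consist of the members of $\Out(T)$ that are true in $M$. The actual interpretation shows that $t$ is admissible. Every $O$-successor of the actual world satisfies $\beta_O(t)$, and for each $\dia O\psi\in t$ one of them also satisfies $\psi$. So $X_O(M)$ $O$-fits $t$.

$\Leftarrow$: For each $I\in X$ take a model of $\beta_\K(t)$ with actual interpretation $I$. For each $\dia\K\psi\in t$ take a model of $\beta_\K(t)\land\psi$ with actual interpretation in $X$. Do the same for $\A$ and $Y$, and form the disjoint union of all these models. Add a new actual world whose interpretation witnesses the admissibility of $t$. Its $O$-successors are the actual worlds of the models chosen for $O$. Truth at the old worlds is unchanged, so all members of $t$ hold at the new world. By monotonicity $T$ holds there too, and the realized pair is $(X,Y)$.
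\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gk}]
By Proposition~\ref{prop:real}, (a) says that $T$ realizes $(X,X)$. Suppose that an admissible $t$ defeats $X$. For $\dia\K\psi\in t$, the set $V(\beta_\K(t)\land\psi)$ is a nonempty subset of $V_\K(t)$. Thus $V_\K(t)$ $\K$-fits $t$, and $T$ realizes $(V_\K(t),X)$ with $V_\K(t)\supsetneq X$. Conversely, if $T$ realizes $(X',X)$ with $X'\supsetneq X$, then the type given by Proposition~\ref{prop:real} defeats $X$, since $X'\subseteq V_\K(t)$. This proves the equivalence. A type as in (a) with $X\ne V_\K(t)$ would defeat $X$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Let $M$ be a model of $\beta_O(t)$ with actual interpretation $I$, and let $B$ be the set of members of $C_O$ true in $M$. Every member of $\In_O$ that is true in $M$ is replaced by $\top$ in the formulas $\varphi^{B,\sigma}$. For a box this follows from the choice of $B$. For a diamond $\delta$ it holds because $M$ satisfies $\delta\land\bigwedge B$. By monotonicity, $I\models\varphi^{B,\sigma}$ for all $O\varphi\in t$.

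Conversely, let $B\subseteq C_O$ and suppose that $I\models\varphi^{B,\sigma}$ for all $O\varphi\in t$. Take a new actual world with interpretation $I$. For every diamond $\delta=\dia{O'}\psi\in\In_O$ with $\sigma(O,B,\delta)=\top$, the formula $\psi\land\bigwedge\{\chi\mid O'\chi\in B\}$ has a model. Attach the actual world of a disjoint copy of that model as an $O'$-successor, and add no other successors. At the new world all these diamonds are true, and so are all boxes in $B$. An uncontested box of $\In_O$ is true as well, because there is no successor of its modality. Hence everything that was replaced by $\top$ is true, and $\beta_O(t)$ holds by monotonicity. This proves the first equality.

The second equality is the distributive law. If $t$ has no box of modality $O$, then $J_O(t)=\emptyset$ and all three sets equal $\Int$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
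A code satisfies (E1) and fails (D1) exactly if $\sigma=\sigma_T$. We consider only such codes. For $X\subseteq\Int$ let
\[
k(X)=\{j\in J\mid X\subseteq\Mod(c^\sigma_j)\}.
\]
Every code $z=(\sigma,k)$ has $k\subseteq k(X_z)$. Call $z$ \emph{closed} if equality holds. For closed $z$, Proposition~\ref{prop:dec} shows that $J_O(t)\subseteq k$ if and only if $X_z\subseteq V_O(t)$. Consequently:
\begin{quote}
$(*)$ If $z$ is closed, then $\Fit_O(t)$ holds exactly if $X_z$ $O$-fits $t$, and (D2) holds exactly if an admissible type defeats $X_z$.
\end{quote}

Let $z$ be accepted, and let $t$ be as in (E2). This type meets every requirement of (D2) except possibly $V_\K(t)\not\subseteq X_z$. Since (D2) fails, $V_\K(t)\subseteq X_z$. By the last clause of (E2), each $c^\sigma_j$ with $j\notin k$ is therefore falsified by a member of $X_z$. So $z$ is closed. By $(*)$ and Proposition~\ref{prop:gk}, $X_z$ is a GK set. Moreover $z=(\sigma_T,k(X_z))$, so the map is injective.

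Now let $X$ be a GK set, and let $t$ be as in Proposition~\ref{prop:gk}(a), so that $X=V_\K(t)$. Put $z=(\sigma_T,k(X))$. Proposition~\ref{prop:dec} gives $J_\K(t)\subseteq k(X)$, and hence $X\subseteq X_z\subseteq V_\K(t)=X$. Thus $X_z=X$ and $z$ is closed. By $(*)$, $\Fit_\K(t)$ and $\Fit_\A(t)$ hold and (D2) fails. The last clause of (E2) holds by the definition of $k(X)$. So $z$ is accepted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $M$ be a model of $\chi$ with actual world $s$ and $\pi(s)=I$. In this proof, different occurrences of a subformula are kept distinct. We build a tree whose nodes $u$ are words of diamond occurrences. Each node has a world $h(u)$ of $M$ and a set $\Gamma(u)$ of occurrences true at $h(u)$. The root is the empty word, with world $s$ and set $\{\chi\}$.

Let $\Lambda(u)$ consist of those outermost modal subformulas of members of $\Gamma(u)$ that are true at $h(u)$. For each $\delta=\dia O\psi\in\Lambda(u)$, add $u\delta$ as an $O$-successor of $u$. Let $h(u\delta)$ be an $O$-successor of $h(u)$ satisfying $\psi$, and put
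\[
\Gamma(u\delta)=\{\psi\}\cup\{\varphi\mid O\varphi\in\Lambda(u)\}.
\]
Members of $\Gamma(u)$ lie under exactly $|u|$ modal operators, so the tree is finite. Give $u$ the interpretation of $h(u)$. By induction from the leaves, the members of $\Lambda(u)$ are true at $u$, and by monotonicity so are those of $\Gamma(u)$. The tree is therefore a model of $\chi$ with actual interpretation $I$.

It remains to count the nodes. Induction on $j$ shows the following. If $\delta_1\dots\delta_j$ is a node, then $\delta_j$ lies under exactly $j-1$ modal occurrences $a_1,\dots,a_{j-1}$, listed from the outside, and each $a_i$ is either $\delta_i$ or a box of the same modality as $\delta_i$.

Fix $O$, and let $\delta_j$ be the last letter of modality $O$ in a node, if there is one. The occurrence $\delta_j$ determines $j$ and $a_1,\dots,a_{j-1}$, and hence the positions of all letters of modality $O$. It also determines these letters, except at the at most $b$ positions where $a_i$ is a box of modality $O$. So there are at most $1+n^{b+1}$ possibilities for the letters of modality $O$ together with their positions. These data for $\K$ and for $\A$ determine the node.
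\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The circuits.} The four conditions refer to $V(\chi)$ and to the satisfiability of $\chi$ only for $\chi$ of the form $\beta_O(t)$, $\beta_O(t)\land\psi$ or $\delta\land\bigwedge B$. Each of these is a conjunction of disjoint subformula occurrences of $T$, so Lemma~\ref{lem:small} applies.

A \emph{model test} is a circuit that receives a Kripke interpretation with $(1+n^{b+1})^2$ worlds as a witness, evaluates all subformulas of $T$ at all worlds, and checks $\chi$ at the actual world. Smaller models are padded with isolated worlds. If $\chi$ depends on $t$, the bits of $t$ select its conjuncts. A model test has size at most $v=n^{O(b+1)}$.

Put $\rho=2^r$. Given $\sigma$ and an interpretation $I$, all formulas $\varphi^{B,\sigma}$ can be evaluated with $O(\rho n)$ gates. So one $c^\sigma_j$ can be evaluated with $O(\rho n)$ gates, and $I\in X_z$ can be decided with $O(\rho(n+|J|))$ gates.

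Conditions (E1) and (D1) use one model test per table entry, and there are at most $\rho n$ entries. For each of (E2) and (D2), the witness includes a type and an interpretation showing its admissibility, which is checked with $O(n)$ gates. These two conditions further use:
\begin{itemize}
\item $O(\rho|J|)$ gates for the inclusions $J_O(t)\subseteq k$;
\item for each diamond in $\Out(T)$, a model test and, where required, a test that the actual interpretation is in $X_z$, enforced only if the diamond is in $t$;
\item in (E2), for each $j\in J$, a model test for $\beta_\K(t)$ and a test that the actual interpretation falsifies $c^\sigma_j$, enforced only if $j\notin k$;
\item in (D2), one model test for $\beta_\K(t)$ and a test that the actual interpretation is not in $X_z$.
\end{itemize}
Every model test has its own witness and is used positively. The resulting circuits $E$ and $D$ therefore express the required conditions. With $e\le\rho n$ table entries, their size is
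\[
O\big((e+m+|J|)\,v+\rho\,(mn+m|J|+n|J|)\big).
\]
The sizes of $Q$ and $P_T$ are linear in this, and all parts are written down by direct enumeration. Since $|J|\le m^\rho$ and $m\le n$, item~2 follows.

At modal depth at most one we have $e=0$, $\rho=1$ and $|J|\le m$. All formulas $\chi$ are then propositional, so a model test needs only one world and $v=O(n)$. This gives item~3.

\emph{The program.} For an assignment $a$ to the existential inputs, let $S_a$ contain $u$, both atoms of each gate and each universal input, and, for each existential input $x$, the atom $x$ or $\bar x$ according to $a$.

Let $S$ be an answer set. By (7) it contains $u$, so its reduct consists of (1)--(6). By (6) it contains both atoms of each gate and universal input. For an existential input $x$ it contains $x$ or $\bar x$ by (1). It does not contain both: they occur in no other head, so removing one would leave a model of the reduct. Hence $S=S_a$ for some $a$.

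Each $S_a$ is a model of (1)--(6). Suppose that $Q(a;d)$ is false for some assignment $d$ to the universal inputs. Choose $g$ or $\bar g$ for each input and gate according to its value under $(a,d)$, and omit $u$. This gives a model of (1)--(6) properly contained in $S_a$.

Suppose instead that $Q(a;d)$ is true for all $d$, and let $S'\subseteq S_a$ be a model of (1)--(6). By (1), $S'$ contains the atoms for $a$ and for some $d$. By (2)--(4) and induction on the circuit, it contains the atom for the value of every gate under $(a,d)$. Thus $u\in S'$ by (5), and $S'=S_a$ by (6).

So the answer sets correspond bijectively to the pairs $(z,w)$ for which $Q(z,w;y,w')$ holds for all $y,w'$. These are the pairs in which $z$ is accepted and $w$ is least with $E(z,w)$. Each accepted code occurs in exactly one of them, and item~1 follows from Proposition~\ref{prop:code}.
\end{proof}

The lower bounds at the third and fourth levels share one construction. Let $x$ be a tuple of atoms and $g$ a further atom. Fix $O$, and let $H=\bigwedge_i\bigvee_jO\chi_{ij}$ be a formula without $g$. A \emph{selection} is a conjunction consisting of one $\chi_{ij}$ for each $i$. Define
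\[
T_H=\{(\K p\land\A p)\lor(\K\neg p\land\A\neg p)\mid p\text{ in }x\}\ \cup\ \{\dia\A\top,\ \A g,\ \K g\lor H\}.
\]

\begin{lemma}\label{lem:gadget}
The GK sets of $T_H$ are exactly the sets $X_a=\Mod(a\land g)$, where $a$ is an assignment to $x$ such that no selection $\chi$ has $\Mod(a)\subseteq V(\chi)$.
\end{lemma}

\begin{proof}
If $T_H$ realizes $(X',X)$, then $X\neq\emptyset$, and there is an $a$ with $X'\subseteq\Mod(a)$ and $X\subseteq X_a$. This $a$ is determined by $X$. Moreover, $T_H$ realizes $(X_a,X)$ for every nonempty $X\subseteq X_a$, using the disjunct $\K g$. So every GK set has the form $X_a$, and $X_a$ is a GK set exactly if no $(X',X_a)$ with $X'\supsetneq X_a$ is realized.

Suppose that $M$ realizes such a pair. Since $X'\subseteq\Mod(a)$, some member of $X'$ falsifies $g$. Hence $M\models H$, and $M\models O\chi$ for some selection $\chi$. For either value of $O$ we have $X_a\subseteq X_O(M)\subseteq V(\chi)$. As $g$ does not occur in $\chi$, it follows that $\Mod(a)\subseteq V(\chi)$.

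Conversely, suppose that $\Mod(a)\subseteq V(\chi)$ for a selection $\chi$. Take disjoint models of $\chi$, one with each actual interpretation in $\Mod(a)$. Add a new actual world that has all their actual worlds as $\K$-successors, and those satisfying $g$ as $\A$-successors. This is a model of $T_H$ realizing $(\Mod(a),X_a)$, so $X_a$ is not a GK set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Non-clashing classes.} A contested box yields prefixes $OO'$ and $O\dia{O'}$. If $b\ge2$, then some prefix has a subsequence $OO\dia O$, so $OO$ and $O\dia O$ are in $L$. For non-clashing $L$ we therefore have $r=0$ and $b\le1$. Theorem~\ref{thm:main} gives a polynomial-time translation and membership in $\Sigma^P_2$. The problem is $\Sigma^P_2$-hard already for pure theories \citep[Proposition~4]{js}.

\emph{Upper bounds.} By Proposition~\ref{prop:gk}, $T$ has a GK model if and only if
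\begin{quote}
$(\dagger)$ there is an admissible $t$ such that $V_\K(t)$ both $\K$-fits and $\A$-fits $t$, and no admissible $t'$ defeats $V_\K(t)$.
\end{quote}
If $L$ is not deep, or if the modal depth is bounded, then $b$ is bounded. By Lemma~\ref{lem:small}, membership in the relevant sets $V(\chi)$ is then in NP. So are their nonemptiness, the nonemptiness of the intersection of two of them, and admissibility. Inclusion between two of them is in $\Pi^P_2$. Given $t$ and $t'$, the conditions in $(\dagger)$ can thus be decided in polynomial time with a $\Sigma^P_2$ oracle. The quantifiers $\exists t\,\forall t'$ put the problem in $\Sigma^P_4$.

In general, $I\in V(\chi)$ says that $\chi\land I$ is satisfiable in the bimodal logic of arbitrary frames. This is decidable in PSPACE \citep{ladner,hm}. Enumerating types and interpretations then decides $(\dagger)$ in PSPACE.

\emph{$\Sigma^P_4$-hardness.} Let $OO'$ and $O\dia{O'}$ be in $L$, and let $\exists x\forall y\exists z\forall w\,F$ be a quantified Boolean formula. Let $G$ be the negation normal form of $\neg F$. Obtain $G^\circ$ from $G$ by replacing each literal $l$ over $y$ or $w$ with $O'l$. Put
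\[
H=O(\dia{O'}\top\land G^\circ)\land\bigwedge_{p\text{ in }y}(OO'p\lor OO'\neg p).
\]
Its selections $\chi_e$ correspond to the assignments $e$ to $y$. We claim that
\[
I\in V(\chi_e)\iff G(I(x),e,I(z),d)\text{ holds for some assignment }d\text{ to }w.
\]
A world with interpretation $I$ that satisfies $\chi_e$ has an $O'$-successor. This successor agrees with $e$ on $y$; let $d$ be its assignment to $w$. Whenever a subformula $O'l$ of $G^\circ$ holds at the world, $l$ holds under $(e,d)$. Since $G$ is monotone in its literals, the right-hand side follows. For the converse, give the world a single $O'$-successor that agrees with $e$ and $d$.

Hence $\Mod(a)\subseteq V(\chi_e)$ if and only if $\forall z\exists w\,\neg F(a,e,z,w)$. By Lemma~\ref{lem:gadget}, the GK sets of $T_H$ are exactly
\begin{equation}\label{eq:sets}
\{X_a\mid \forall y\exists z\forall w\,F(a,y,z,w)\}.\tag{$\ddagger$}
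\end{equation}
So $T_H$ has a GK model exactly if the quantified formula is true. The theory has linear size, and its only prefixes of length above one are $OO'$ and $O\dia{O'}$. Its modal depth is two, and for $O=\K$ and $O'=\A$ it has $b=0$.

\emph{PSPACE-hardness.} Let $O^i\dia O\in L$ for all $i$, and let $Q_1p_1\dots Q_hp_h\,F$ with $h\ge1$ be a closed quantified Boolean formula. Put $\gamma_i=\dia Op_i\land\dia O\neg p_i$ if $Q_i=\forall$, and $\gamma_i=\dia O\top$ otherwise. Let
\[
\chi=\bigwedge_{i=1}^hO^{i-1}\gamma_i\ \land\bigwedge_{1\le i\le j<h}O^j\big((p_i\land Op_i)\lor(\neg p_i\land O\neg p_i)\big)\ \land\ O^hF .
\]
The tree of a winning strategy for the existential player is a model of $\chi$. Conversely, consider the $O$-paths from the actual world in a model of $\chi$. The value of $p_i$ after $i$ steps persists up to step $h$, the formula $\gamma_i$ provides the moves required at step $i$, and $F$ holds after $h$ steps. These paths thus contain a winning strategy. So $\chi$ is satisfiable exactly if the quantified formula is true.

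Let $T=\{\dia O\top,O\chi\}$, which is in $\mathrm{GK}(L)$. If $\chi$ is unsatisfiable, then $T$ has no model. Otherwise $V(\chi)=\Int$: no atom occurs in $\chi$ outside a modal operator, so we may pass to a new actual world with the same successors and any interpretation. Then $T$ realizes $(\Int,\Int)$ by Proposition~\ref{prop:real}, and $\Int$ is a GK set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Take a language in $\Pi^P_3$ and an input length. There is a formula $F$ of polynomial size such that a word $a$ of this length is in the language exactly if $\forall y\exists z\forall w\,F(a,y,z,w)$. Form $T_H\in\mathrm{GK}(L)$ as in the $\Sigma^P_4$-hardness proof, and use its program $P$ and circuit $N$ as advice.

Let $I_a$ extend $a$ by making all other atoms true. By \eqref{eq:sets}, $a$ is in the language exactly if $N(S,I_a)=1$ for some answer set $S$ of $P$. This is a $\Sigma^P_2$ condition, so $\Pi^P_2\subseteq\Pi^P_3\subseteq\Sigma^P_2/\mathrm{poly}$. By a theorem of \citet{yap}, $\Pi^P_2\subseteq\Sigma^P_2/\mathrm{poly}$ implies $\Sigma^P_4=\Pi^P_4$.
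\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
For membership in item~1, note that the correct table has polynomially many entries, each computable by one NP query. The first equality of Proposition~\ref{prop:dec} then defines $V_O(t)$ by a propositional formula of polynomial size. So the inclusions in $(\dagger)$ are coNP tests, and the other tests are in NP as before. Given $t$ and $t'$, everything can be decided in polynomial time with an NP oracle. The problem is thus in $\Sigma^P_3$.

Both lower bounds come from one reduction. Let $\Psi=\exists x\forall y\exists z\,F$ with $|y|=\ell\ge2$, and let $r\ge1$. Split $y$ into $2^r$ possibly empty blocks $y^B$, indexed by $B\subseteq\{1,\dots,r\}$, each of length at most $\lceil\ell/2^r\rceil$. With new atoms $w_1,\dots,w_r$, put
\[
\eta_B=\dia\A\Big(\bigwedge_{i\notin B}\neg w_i\Big)\land\bigwedge_{i\in B}\A w_i .
\]
A single $\A$-successor makes $\eta_B$ true at a world with any given interpretation. If $i\in B\setminus B'$, then the conjunct $\A w_i$ of $\eta_B$ contradicts the diamond of $\eta_{B'}$. So the $\eta_B$ are pairwise incompatible. Define
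\[
H=\bigwedge_B\ \bigvee_{d}\ \K\Big(\big(\eta_B\land(\neg F\lor y^B\ne d)\big)\lor\bigvee_{B'\ne B}\eta_{B'}\Big).
\]
Here $d$ ranges over the assignments to $y^B$, and $y^B\ne d$ is the clause excluding $d$, which is $\bot$ for an empty block.

The selections $\chi_e$ correspond to the assignments $e=(e^B)_B$ to $y$. A world satisfying $\chi_e$ satisfies exactly one $\eta_B$. At a world satisfying $\eta_B$, the formula $\chi_e$ is equivalent to $\neg F\lor y^B\neq e^B$. Taking the union over all $B$ gives
\[
V(\chi_e)=\Mod(\neg F\lor y\ne e).
\]
Thus $\Mod(a)\subseteq V(\chi_e)$ exactly if $F(a,e,z)$ is unsatisfiable. By Lemma~\ref{lem:gadget}, $T_H$ has a GK model exactly if $\Psi$ is true.

The theory $T_H$ has modal depth two, $b=0$, $C_\K=\{\A w_1,\dots,\A w_r\}$ and $C_\A=\emptyset$. Its size satisfies
\[
2^r\le n\le 2^r\cdot2^{\lceil\ell/2^r\rceil}\cdot O(|\Psi|+r2^r).
\]
For $r=\lceil\log_2\ell\rceil$, the reduction is polynomial and $r\le\log_2n$, which proves item~1. For fixed $r$ we have $n=O(2^{\ell/2^r}|\Psi|)$, and applying the assumed translation to $T_H$ proves item~2.
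\end{proof}

\end{document}
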